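\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Which Plans Are Optimal for Stationary Recursive Preferences with Local Substitution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
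\maketitle

\begin{abstract}
We determine the consumption plans that can be optimal for a recursive utility with local substitution. The setting is deterministic, with a finite horizon, a constant interest rate, exponentially decaying satisfaction and a strictly concave, continuously differentiable, time-independent aggregator. If the discount rate stays below the interest rate, the answer is every nonzero plan that has no gulp after time zero and stops before the horizon, the Cantor staircase included. If it stays above, one further system of linear inequalities is necessary and sufficient. This system admits all rates in $L\log L$, but no larger rearrangement invariant class of rates. It admits singular plans with supports of arbitrarily small dimension, but not the Cantor staircase. Finally, under the hypotheses of the structure theorem of Li, Riedel and Yang, every positive continuously differentiable rate on an interval ending before the horizon occurs.
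\end{abstract}

\section{Introduction}

A model of intertemporal choice has content to the extent that it excludes some behavior. The discounted time-additive model excludes a great deal. When it is generalized, one would like to know which of its predictions are left.

Two generalizations have been especially influential. Recursive utility, developed in continuous time by Epstein \cite{E87} and Duffie and Epstein \cite{DE}, lets the discount rate vary with current consumption and with future utility. Hindy, Huang and Kreps \cite{HHK} let utility depend on a decaying stock of past consumption. Consumption at nearby dates then becomes substitutable, and every finite measure on the time axis is a possible plan. Bank and Riedel \cite{BR00} solved the resulting time-additive problem under certainty by first order conditions.

Li, Riedel and Yang \cite{LRY} joined the two models. For a strictly concave aggregator $f$ they prove existence, uniqueness and a Kuhn--Tucker theorem. Under an additional differential inequality $\fL f>0$, they show that the agent consumes on a single interval, and they give a formula for the rate. In their explicit Epstein--Zin example, the optimal plan is the same as in the time-additive model. Li and Riedel \cite{LR} extend the theory to risk and show that gulps occur only at surprises. To our knowledge, it has not been determined how much structure is left without $\fL f>0$, or whether more can be said with it.

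In this paper, we answer both questions for a constant interest rate $r$ and exponentially decaying satisfaction. We work with stationary aggregators $f(y,u)$, so that irregular behavior cannot be built in through tastes that change with the date. Call a nonzero plan \emph{proper} if it has no gulp after time zero and stops before the horizon. Call the agent \emph{patient} if her discount rate $-\partial_uf$ is everywhere below $r$, and \emph{impatient} if it is everywhere above $r$. Under the standing assumptions of \cite{LRY}, the plans that are optimal for some agent of a given type are exactly the following.
\begin{center}
\begin{tabular}{l|ll}
 & patient & impatient\\ \hline
$\nabla f$ continuous & all proper plans & proper balanced plans\\
$\nabla f$ locally Lipschitz & all proper plans & proper plans with bounded rate
\end{tabular}
\end{center}
Here a cumulative plan $C$ is \emph{balanced} if some continuously differentiable convex function $\Phi$ satisfies
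\[
\Phi(s)-\Phi(t)-\Phi'(t)(s-t)\ge (s-t)(C_s-C_t)\qquad\text{for all } s,t.
\]
All rates in $L\log L$ are balanced, and this integrability class is sharp. Doubling measures are balanced as well, although they can be singular. The Cantor staircase is not. We also show that, for a twice continuously differentiable aggregator, consumption after time zero is never purely singular, so the smoothness in the lower left entry cannot be raised to $\cC^2$. Lastly, the conclusion of \cite{LRY} under $\fL f>0$ has a converse, up to one derivative of the rate.

The question belongs to the theory of inverse optimal problems, see Kurz \cite{Kurz} and Cox, Hobson and Ob{\l}\'oj \cite{CHO}. The closest results in spirit are those of Boldrin and Montrucchio \cite{BM} and, in continuous time, Sorger \cite{Sorger}, by which smooth policies are optimal in suitable concave models with heavy discounting. Mitra and Sorger \cite{MS} obtain restrictions on such policies and on the discount factor from the supporting prices of a concave model. We also use supporting prices, but we fix the technology and prescribe a single plan, which may be singular. The role of discounting is then reversed, since it is impatience that restricts behavior. Prescribing values and gradients of a concave function and then interpolating them goes back to Afriat \cite{Afriat}. For the interpolation we rely on the convex Whitney extension theorems of Azagra and Mudarra \cite{AM}.

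Section 2 states the model and the results. Section 3 derives the restrictions on optimal plans, and Section 4 constructs the aggregators. Section 5 studies the balance condition. An extension lemma is proved in the Appendix.

\section{Problem formulation and main results}

Fix a horizon $T>0$, an interest rate $r\ge0$ and constants $\beta,y_0>0$. A \emph{plan} is a nondecreasing, right-continuous function $C:[0,T]\to\R_+$. We set $C_{0-}=0$, so that $C_0>0$ is an initial gulp. The price of a plan, its level of satisfaction and its utility are
\begin{equation}\label{model}
\Psi(C)=\int_{[0,T]}e^{-rt}dC_t,\qquad
Y_t=y_0e^{-\beta t}+\beta\int_{[0,t]}e^{-\beta(t-s)}dC_s,\qquad
U_t=\int_t^Tf(Y_s,U_s)\,ds .
\end{equation}
By an \emph{aggregator} we always mean a function with the following properties. This is Assumption 2.1 of \cite{LRY} for functions that do not depend on time.

\begin{assumption}\label{a1}
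\begin{description}
\item[(i)] The function $f:\R_+\times\R\to\R$ is continuous, strictly concave and strictly increasing in $y$. It is continuously differentiable on $(0,\infty)\times\R$.
\item[(ii)] There are $K>0$ and $\alpha\in(0,1)$ with $|f(y,u)-f(y,u')|\le K|u-u'|$ and $|f(y,0)|\le K(1+y^\alpha)$.
\end{description}
\end{assumption}

Since $Y\ge y_0e^{-\beta T}$, differentiability at $y=0$ plays no role, and all smoothness statements refer to $(0,\infty)\times\R$. We write $f\in\cC^{1,1}$ if $\nabla f$ is locally Lipschitz there. The values of $-\partial_uf$ are the \emph{discount rates} of $f$. They are the rates that appear when a concave recursive utility is written as a minimum of discounted utilities, as in Geoffard \cite{Geoffard}.

A plan $C\neq0$ is \emph{optimal for $f$} if it maximizes $U_0$ among all plans of price at most $w=\Psi(C)$. It is then the only maximizer, by Theorem 2.3 of \cite{LRY}. The structure results of that paper use the following further assumption.

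\begin{assumption}\label{a2}
The aggregator is of class $\cC^2$, satisfies the Inada conditions $\partial_yf(0+,u)=\infty$ and $\partial_yf(\infty,u)=0$, and
\[
\fL f:=(r+\partial_uf)\,\partial_yf-\beta y\,\partial_y^2f-f\,\partial_{uy}f>0\qquad\text{on }(0,\infty)\times\R .
\]
\end{assumption}

Under Assumption \ref{a2}, the support of the optimal plan is an interval, and the rate of consumption on it is $-\fL f/(\beta\partial_y^2f)$ provided that $\partial_y^2f<0$. See Lemma A.4 and Theorem 4.3 of \cite{LRY}.

For a plan $C$, let $\mu$ be the restriction of $dC$ to $(0,T]$ and let $S=\supp\mu\subset[0,T]$. The plan is continuous on $[0,T]$ exactly when $\mu$ has no atoms; an initial gulp is allowed. Integrals $\int_t^s$ are oriented and never include the initial gulp. For a continuous function $N$ we put
\[
R_N(s,t)=\int_t^s(N_\tau-N_t)\,d\tau .
\]

\begin{definition}\label{def}
A plan $C\ne0$ is \emph{proper} if it is continuous on $[0,T]$ and constant on $[T_0,T]$ for some $T_0<T$. A continuous plan is \emph{balanced} if there is a continuous nondecreasing function $N$ on $[0,T]$ with
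\begin{equation}\label{bal}
R_N(s,t)\ge(s-t)(C_s-C_t)\qquad\text{for all }s,t\in[0,T].
\end{equation}
\end{definition}

This is the condition of the Introduction, with $N=\Phi'$. By Fubini's theorem, it says that
\begin{equation}\label{bal2}
\int_I|s-\tau|\,dN_\tau\ge|I|\,\mu(I)\qquad\text{for every interval $I\subset[0,T]$ and each endpoint $s$ of $I$.}
\end{equation}
It does not involve $r$, $\beta$ or $y_0$. We can now state the main result.

\begin{theorem}\label{main}
Let $C\neq0$ be a plan and let $J$ be a nonempty open interval.
\begin{description}
\item[(i)] If $C$ is optimal for some aggregator, then $C$ is proper.
\item[(ii)] Let $J\subset(-\infty,r)$. If $C$ is proper, it is optimal for a $\cC^{1,1}$ aggregator with all discount rates in $J$.
\item[(iii)] Let $J\subset(r,\infty)$. Then $C$ is optimal for an aggregator with all discount rates in $J$ if and only if it is proper and balanced.
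\item[(iv)] Let $J\subset(r,\infty)$. Then $C$ is optimal for a $\cC^{1,1}$ aggregator with all discount rates in $J$ if and only if it is proper and Lipschitz on $[0,T]$.
\end{description}
The aggregators in (ii)--(iv) can be chosen to satisfy the Inada conditions.
\end{theorem}

The interval $J$ may be arbitrarily short. If $r>0$, the discount rates in (ii) can be taken positive. By (ii), every nonempty compact subset of $[0,T)$ without isolated points is the set of consumption dates of some patient agent. For impatient agents we obtain the following picture.

\begin{corollary}\label{cor}
Call a plan \emph{attainable} if it is optimal for an aggregator whose discount rates all exceed $r$.
\begin{description}
\item[(i)] A proper plan with $d\mu=c_t\,dt$ and $\int_0^Tc_t\log^+c_t\,dt<\infty$ is attainable.
\item[(ii)] If an attainable plan has a monotone rate $c$ on some interval, then $c\log^+c$ is integrable on that interval.
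\item[(iii)] For every $\eps>0$ there is an attainable plan without any gulp whose support has Hausdorff dimension less than $\eps$.
\item[(iv)] For an attainable plan, $\mu$ vanishes on all Borel sets of Hausdorff dimension zero and on all porous Borel sets. In particular, it vanishes on every affine copy of the middle-thirds Cantor set.
\end{description}
\end{corollary}

Here $E$ is \emph{porous} if for each $x\in E$ there are $\theta>0$ and arbitrarily small $h>0$ such that $[x-h,x+h]\setminus E$ contains an interval of length $\theta h$. By (i) and (ii), a nonzero rate on $[0,T_0]$, $T_0<T$, belongs to $L\log L$ if and only if all its rearrangements on $[0,T_0]$ are attainable.

The next result shows that $\cC^{1,1}$ cannot be replaced by $\cC^2$ in Theorem \ref{main} (ii). It needs no condition on the discount rates.

\begin{theorem}\label{C2}
Let $C$ be optimal for a $\cC^2$ aggregator, and let $O\subset(0,T)$ be an open interval on which $\mu$ is singular with respect to Lebesgue measure. Then $\mu(O)=0$.
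\end{theorem}

Finally, Assumption \ref{a2} says almost nothing about the rate beyond its positivity on an interval.

\begin{theorem}\label{converse}
Let $0\le t_0<t_1<T$ and let $c\in\cC^1([t_0,t_1])$ be strictly positive. Let $C$ be a plan with $d\mu=c_t1_{[t_0,t_1]}(t)\,dt$, where $C_0=0$ if $t_0>0$. Then $C$ is optimal for an aggregator that satisfies Assumption \ref{a2} and has a negative definite Hessian.
\end{theorem}

\begin{remark}
The irregular plans above are due to recursivity. For a stationary time-additive utility $\int_0^Te^{-\delta t}g(Y_t)dt$, with $g$ increasing, strictly concave and differentiable, the first order conditions of \cite{BR00} make $e^{(r-\delta)t}g'(Y_t)$ constant on $S$. If $\delta\le r$, this quantity strictly increases during a pause, so $S$ has no gaps. If $\delta>r$, then $Y$ decreases along $S$, so the rate of consumption is bounded.
\end{remark}

\section{First order conditions and restrictions on optimal plans}

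Given an aggregator $f$ and a plan $C$, we set $\lambda=r+\beta$ and
\begin{gather*}
X_t=(Y_t,U_t),\qquad F_t=f(X_t),\qquad G_t=(p_t,-\rho_t)=\nabla f(X_t),\\
D_t=\exp\int_0^t(r-\rho_s)\,ds,\qquad m_t=D_tp_t,\qquad \phi_t=\lambda\int_t^Te^{-\lambda(s-t)}m_s\,ds .
\end{gather*}
Note that $p>0$. The utility gradient of \cite{LRY} equals $\beta\lambda^{-1}e^{-rt}\phi_t$, so their Kuhn--Tucker theorem reads as follows.

\begin{theorem}[\cite{LRY}, Theorem 3.2]\label{KT}
A plan $C\ne0$ is optimal for $f$ if and only if there is $M>0$ such that $\phi\le M$ on $[0,T]$ and $\phi=M$ on $\supp dC$.
\end{theorem}

The function $\phi$ is Lipschitz, with one-sided derivatives $\lambda(\phi_t-m_{t\pm})$. Hence, if $\phi_x=M$ at some date $x$, then
\begin{equation}\label{slack}
e^{-\lambda t}(M-\phi_t)=\lambda\int_t^xe^{-\lambda\tau}(M-m_\tau)\,d\tau,\qquad t\in[0,T].
\end{equation}
The following lemma proves Theorem \ref{main} (i). The argument against gulps is a familiar one, compare \cite{BR00,LR}.

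\begin{lemma}\label{proper}
An optimal plan is proper, and $m=M$ on $S$.
\end{lemma}

\begin{proof}
Since $\phi_T=0$, the closed set $\supp dC$ does not contain $T$. At $t\in\supp dC\cap(0,T)$ the function $\phi$ is maximal, so $m_{t-}\le M\le m_t$. A gulp at $t$ would give $Y_t>Y_{t-}$, and then $m_t<m_{t-}$ by strict concavity. Hence $C$ and $m$ are continuous on $[0,T]$, and $m=M$ on $S\cap(0,T)$. This set is dense in $S$.
\end{proof}

For a continuous plan, put $V_t=(\beta Y_t,F_t)$. By \eqref{model} and the chain rule for continuous functions of bounded variation,
\begin{equation}\label{dyn}
dX=(\beta\,d\mu,0)-V\,dt,\qquad dF=G\cdot dX .
\end{equation}
Define
\[
B(s,t)=F_t+G_t\cdot(X_s-X_t)-F_s .
\]
Concavity gives $B\ge0$. This is where stationarity is used, since the tangent plane at one date is compared with the value at another. By \eqref{dyn}, we have $B(s,t)=\int_t^s(G_t-G_\tau)\cdot dX_\tau$, that is,
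\begin{equation}\label{B}
B(s,t)=\int_t^s(G_\tau-G_t)\cdot V_\tau\,d\tau-\beta\int_t^s(p_\tau-p_t)\,d\mu(\tau).
\end{equation}
For an optimal plan, $p$ coincides on $S$ with $\bar p:=M/D$, and $\bar p'=(\rho-r)\bar p$. For $t\in S$, the last term in \eqref{B} therefore favors concavity if the agent is patient and works against it if she is impatient.

\subsection{Impatient agents}

The next two propositions, together with Lemma \ref{proper}, give necessity in Theorem \ref{main} (iii) and (iv). The difficulty in the first one is that $G$ is merely continuous and that $p$ is not known outside $S$.

\begin{proposition}\label{nec}
If $C$ is optimal for $f$ and $\rho_t>r$ for all $t\in[0,T]$, then $C$ is balanced.
\end{proposition}

\begin{proof}
Throughout, $I$ is the closed interval with endpoints $s$ and $t$.

\textbf{Step 1: marginal felicity.} Let $W_\tau=e^{-\lambda\tau}D_\tau$ and
\[
\kappa=\frac{\min\bar p'\cdot\min W}{2\max W}>0,
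\]
with extrema taken over $[0,T]$. In particular, $\bar p'\ge\kappa$. Let $x\in S$ and $t\neq x$. By \eqref{slack}, $\int_t^xW(\bar p-p)\,d\tau\ge0$. If $t<x$, the $W$-weighted mean of $p$ over $[t,x]$ is thus at most that of $\bar p$, which is at most $\bar p_x-\kappa(x-t)$. If $t>x$, the weighted mean of $p$ over $[x,t]$ is likewise at least $\bar p_x+\kappa(t-x)$. In both cases there is $t'$ between $t$ and $x$ with
\begin{equation}\label{tprime}
\sgn(x-t)\,(\bar p_x-p_{t'})\ge\kappa|x-t| .
\end{equation}

\textbf{Step 2: a candidate for $N$.} By \eqref{dyn}, $V$ is continuous and $|dV|\le K(d\mu+dt)$ for some $K$. The function
\[
H_t=G_t\cdot V_t-\int_0^tG_\sigma\cdot dV_\sigma
\]
is continuous and satisfies
\[
(G_\tau-G_t)\cdot V_\tau=H_\tau-H_t+\int_t^\tau(G_\sigma-G_t)\cdot dV_\sigma .
\]
Let $\eps=\kappa\beta/2$, and choose $h>0$ such that $K|G_\sigma-G_t|\le\eps$ whenever $|\sigma-t|\le h$. If $|I|\le h$ and $\tau\in I$, the last integral is at most $\eps(\mu(I)+|\tau-t|)$ in absolute value. So \eqref{B} and $B\ge0$ give
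\[
R_H(s,t)\ge\beta\int_t^s(p_\tau-p_t)\,d\mu(\tau)-\eps|I|\mu(I)-\tfrac{\eps}{2}|I|^2 .
\]
Set $N_t=H_t+\kappa\beta C_t+\eps t$. Since $R_C(s,t)=\int_I|s-\tau|\,d\mu(\tau)$, we obtain
\begin{equation}\label{key}
R_N(s,t)\ge\beta\int_t^s(p_\tau-p_t)\,d\mu(\tau)+\kappa\beta\int_I|s-\tau|\,d\mu(\tau)-\eps|I|\mu(I),\qquad |I|\le h .
\end{equation}

\textbf{Step 3: $N$ is nondecreasing.} If $t\in S$, the first integral in \eqref{key} is at least $\kappa\int_I|\tau-t|\,d\mu(\tau)$. As $|\tau-t|+|s-\tau|=|I|$ on $I$, we get
\begin{equation}\label{goal}
R_N(s,t)\ge\eps|I|\mu(I)
\end{equation}
for $t\in S$ and $|I|\le h$. If $t\notin S$, the right side of \eqref{key} vanishes for $s$ near $t$. Thus a primitive $\Phi$ of $N$ lies locally above each of its tangents. This forces $\Phi$ to be convex. Otherwise, after subtracting a chord, $\Phi$ would vanish at the ends of some interval and have a positive maximum inside. At the last maximum point the tangent is horizontal and $\Phi$ lies strictly below it on the right, a contradiction. Hence $N$ is nondecreasing and $R_N(s,t)=\int_I|s-\tau|\,dN_\tau$.

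\textbf{Step 4: all pairs of dates.} We claim that \eqref{goal} also holds for $t\notin S$ and $|I|\le h$. By Step 3 we may assume $\mu(I)>0$. Let $x$ be the point of $S\cap I$ closest to $t$, and take $t'$ as in \eqref{tprime}. The set $S\cap I$ lies between $x$ and $s$, and for $\tau\in S\cap I$ we have
\[
\sgn(s-t)\,(p_\tau-p_{t'})\ge\kappa|\tau-x|+\kappa|x-t|=\kappa|\tau-t| .
\]
Using the monotonicity of $N$, and then \eqref{key} for the pair $(s,t')$, we find
\[
R_N(s,t)\ge R_N(s,t')\ge\kappa\beta\int_I\big(|\tau-t|+|s-\tau|\big)\,d\mu(\tau)-\eps|I|\mu(I)=\eps|I|\mu(I).
\]
This proves the claim. Finally, the function $t\mapsto N_t/\eps+2C_Tt/h$ satisfies \eqref{bal} for all pairs, because for $|I|>h$ its linear part contributes $C_T|I|^2/h\ge|I|\mu(I)$.
\end{proof}

\begin{proposition}\label{lip}
If, in addition, $f\in\cC^{1,1}$, then $C$ is Lipschitz on $[0,T]$.
\end{proposition}

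\begin{proof}
Let $L>0$ be a Lipschitz constant of $\nabla f$ on a neighborhood of the convex hull of $X([0,T])$. Write $\Delta$ for increments between two dates $t<s$. We use the standard inequality
\[
|\Delta G|^2\le-L\,\Delta G\cdot\Delta X .
\]
For smooth $f$ it holds because $\Delta G=-Q\,\Delta X$ with a symmetric matrix $0\le Q\le L$, and the general case follows by mollification. It implies
\[
\Delta p\,\Delta Y\le\Delta\rho\,\Delta U-\frac{(\Delta\rho)^2}{L}\le\frac L4(\Delta U)^2\le\frac L4\max F^2\,(s-t)^2 .
\]
If $s,t\in S$, then $\Delta p\ge\kappa(s-t)$, so $\Delta Y$ is bounded above by a constant times $s-t$. The same is then true of $\mu([t,s])=\Delta Y/\beta+\int_t^sY_\tau d\tau$. Any closed interval of positive mass can be shrunk, without changing its mass, to one with endpoints in $S$. The claim follows.
\end{proof}

\subsection{Twice differentiable aggregators}

If $f\in\cC^2$ and $C$ is continuous, the chain rule gives
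\begin{equation}\label{dm}
dp=\beta\,\partial_y^2f\,d\mu-(\beta Y\partial_y^2f+F\,\partial_{uy}f)\,dt,\qquad dm=D\,(\beta\,\partial_y^2f\,d\mu+\fL f\,dt),
\end{equation}
where the derivatives of $f$ are evaluated along $X$.
\medskip

\begin{proof}[Proof of Theorem \ref{C2}]
The measure $dm$ vanishes on the level set $\{m=M\}$. To see this, let continuous functions $\psi_n$ decrease to $1_{\{M\}}$ in the identity $\int_t^s\psi_n(m)\,dm=\int_{m_t}^{m_s}\psi_n(z)\,dz$. Lemma \ref{proper} and \eqref{dm} now give $\beta\,\partial_y^2f\,d\mu+1_S\,\fL f\,dt=0$. Since $\mu$ is singular on $O$, we have $\partial_y^2f=0$ $\mu$-a.e.\ on $O$, and hence everywhere on $S_O:=S\cap O$. The Hessian is negative semidefinite, so $\partial_{uy}f=0$ on $S_O$ as well.

By \eqref{dm}, $p$ and $m$ are therefore continuously differentiable on $O$, and $p'=0$ on $S_O$. The set $S_O$ has no isolated points and $m$ is constant on it, so also $m'=0$ on $S_O$. From $m'=D(p'+(r-\rho)p)$ we conclude that $\rho=r$ on $S_O$. Strict concavity then yields
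\begin{equation}\label{mono}
(p_s-p_t)(Y_s-Y_t)<0\qquad\text{for } s,t\in S_O\text{ with }Y_s\ne Y_t .
\end{equation}
Let $t<s$ be points of $S_O$. Across each component of $[t,s]\setminus S$ the level $Y$ falls, so $p$ rises by \eqref{mono}. As $p'=0$ on $S_O$, it follows that $p_s\ge p_t$. Applying \eqref{mono} again, we get $Y_s\le Y_t$, and so $\mu([t,s])\le(s-t)\max Y$. Thus $\mu$ is both absolutely continuous and singular on $O$.
\end{proof}

\section{Construction of aggregators}

\subsection{Constructive method for a given plan}

In this subsection, we prove Theorem \ref{main} (ii) and sufficiency in (iii) and (iv). We prescribe the value and the gradient of $f$ along a curve, so that the first order conditions hold and every tangent plane lies strictly above the rest of the curve. Continuation utility decreases strictly along the curve and serves as a clock.

Let $C$ be proper and constant on $[T_0,T]$, and let $Y$ be its level of satisfaction. In case (ii), set $N=0$. In case (iii), take $N$ from \eqref{bal} with $N_0=0$. In case (iv), take $N_t=2Lt$, where $L$ is a Lipschitz constant of $C$; this function also satisfies \eqref{bal}.

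\textbf{Step 1: the data.} Fix $T_1\in(T_0,T)$ and let
\[
\varphi_t=1-\Big(\frac{(t-T_1)^+}{T-T_1}\Big)^3,\qquad n_t=\varphi_t-\frac{\varphi'_t}{\lambda}.
\]
The function $n$ is positive, continuously differentiable and equal to $1$ on $[0,T_1]$. Since $\varphi_T=0$,
\begin{equation}\label{varphi}
\lambda\int_t^Te^{-\lambda(s-t)}n_s\,ds=\varphi_t .
\end{equation}
Choose $\delta\in J$ and $\eta>0$ such that $\rho_t:=\delta-\eta(N_t+t)\in J$ for all $t\in[0,T]$. Put $D_t=\exp\int_0^t(r-\rho_s)ds$. For $\eps>0$ define
\[
p_t=\frac{\eps n_t}{D_t},\qquad
F_t=\exp\Big(\int_0^t\rho_s\,ds\Big)\Big(1+\eps\int_0^te^{-rs}n_s\,dY_s\Big),\qquad
U_t=\int_t^TF_s\,ds .
\]
There are constants $0<F_*<F^*$ with $F_*\le F\le F^*$ for all small $\eps$. Moreover, $dF=p\,dY-\rho\,dU$. Hence \eqref{dyn} holds for $X=(Y,U)$ and $G=(p,-\rho)$, and so does \eqref{B}. Explicitly,
\begin{equation}\label{three}
B(s,t)=\int_t^s(\rho_t-\rho_\tau)F_\tau\,d\tau+\beta\int_t^s(p_\tau-p_t)Y_\tau\,d\tau+\beta\int_t^s(p_t-p_\tau)\,d\mu(\tau).
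\end{equation}

\textbf{Step 2: concavity along the curve.} Let $I$ be the interval between $s$ and $t$, and let $K$ denote constants that do not depend on $\eps$, $s$ or $t$. Since $\rho$ is decreasing, the first term in \eqref{three} is at least
\[
\eta F_*\big(R_N(s,t)+\tfrac12|I|^2\big).
\]
Since $|p'|\le K\eps$, the second term is at least $-K\eps|I|^2$, and the third is at least $-K\eps|I|\mu(I)$.

In cases (iii) and (iv), the third term is thus at least $-K\eps R_N(s,t)$, by \eqref{bal}.

In case (ii), $\rho<r$, so $p$ is decreasing on $[0,T_1]$. The third term is then nonnegative if $I\subset[0,T_1]$. It vanishes if $I\subset[T_0,T]$. In the remaining situation $|I|\ge T_1-T_0$, so it is at least $-K\eps|I|^2$.

In all cases we can therefore fix $\eps$ so small that
\[
B(s,t)\ge\frac{\eta F_*}{4}(s-t)^2\ge\frac{\eta F_*}{4(F^*)^2}(U_s-U_t)^2\qquad\text{for all }s,t\in[0,T].
\]

\textbf{Step 3: extension and verification.} Lemma \ref{ext} provides an aggregator $f$ with $f(X_t)=F_t$ and $\nabla f(X_t)=G_t$. It satisfies the Inada conditions, and its discount rates lie in $J$. In cases (ii) and (iv), $G$ is Lipschitz in $t$ and $|U_s-U_t|\ge F_*|s-t|$, so we may take $f\in\cC^{1,1}$.

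The function $U$ solves the equation in \eqref{model}, whose solution is unique. It is therefore the utility of $C$ under $f$. We have $m=\eps n$, and so $\phi=\eps\varphi$ by \eqref{varphi}. Thus $\phi\le\eps$, with equality on $[0,T_1]\supset\supp dC$. By Theorem \ref{KT}, $C$ is optimal for $f$. This completes the proof of Theorem \ref{main}.

\subsection{Explicit aggregators with $\fL f>0$}

Assumption \ref{a2} has to hold away from the optimal path too, so we now use aggregators of a special form. We record a consequence of \eqref{slack} with $x=t_1$ and Theorem \ref{KT}. A continuous plan with support $[t_0,t_1]$ is optimal if
\begin{equation}\label{verif}
m\text{ is nondecreasing},\qquad m\text{ is constant on }[t_0,t_1],\qquad \phi_{t_1}=m_{t_1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{converse}]
We look for an aggregator
\[
f(y,u)=a(u)+\eps A(u)g(y),\qquad A>0 .
\]
Let $\Lambda=[-1,3T+1]$. Take $a(u)=2-\eta\sqrt{1+u^2}$, with $\eta\in(0,\beta/2)$ so small that $a\ge1$ on $\Lambda$. Take $g(0)=0$ and $g'(y)=y^{-1/2}\omega(y)$, where $\omega$ is smooth, positive, nonincreasing, integrable and equal to $1$ on $[0,\max Y]$. Then $g$ is bounded and $-yg''/g'\ge1/2$, with equality for $y\le\max Y$. Put $q_0=r+\beta/2+a'$, which takes values in $(0,\lambda)$. A direct computation gives
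\begin{equation}\label{Lf}
\frac{\fL f}{\partial_yf}=r+a'-\frac{aA'}{A}-\frac{\beta yg''}{g'}\ \ge\ q(u):=q_0(u)-\frac{a(u)A'(u)}{A(u)},
\end{equation}
again with equality for $y\le\max Y$. We will choose $q$ first and recover $A$ from it.

Choose a positive function $\gamma\in\cC^1([0,T])$ with
\begin{equation}\label{gamma}
\gamma_t=\frac{\beta c_t}{2Y_t}\ \text{ on }[t_0,t_1],\qquad \lambda\int_{t_1}^T\exp\Big(\int_{t_1}^s(\gamma_\tau-\lambda)\,d\tau\Big)ds=1 .
\end{equation}
This is possible. For an extension that drops quickly to almost zero after $t_1$, the left side of the second equation is close to $1-e^{-\lambda(T-t_1)}<1$. For a large extension it exceeds $1$. A convex combination of the two extensions gives equality.

Now solve, backward from $U_T=Z_T=0$, the system
\[
U_t'=-a(U_t)-\eps e^{Z_t}g(Y_t),\qquad Z_t'=U_t'\,\frac{q_0(U_t)-\gamma_t}{a(U_t)} .
\]
As long as $U$ stays in $\Lambda$, it is monotone and $|Z|\le(\lambda+\max\gamma)(3T+1)$. For small $\eps$ this gives $1\le-U'\le3$. Hence the solution exists on $[0,T]$ and $0\le U\le3T$.

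Define $q$ on $[0,U_0]$ by $q(U_t)=\gamma_t$. Then $q\in\cC^1$, $\min\gamma\le q\le\max\gamma$ and $|q'|\le\max|\gamma'|$. Continue $q$ linearly over a short fixed distance at both ends, and join it to $q_0$ there by a cutoff function. This gives a positive function $q\in\cC^1(\R)$ that equals $q_0$ outside $\Lambda$, with $q$ and $q'$ bounded independently of $\eps$. Set
\[
A(u)=\exp\int_0^u\frac{q_0(v)-q(v)}{a(v)}\,dv,
\]
where the integrand is read as zero outside $\Lambda$. Then $A\in\cC^2$ is related to $q$ as in \eqref{Lf}, and $A(U_t)=e^{Z_t}$. The functions $A$, $1/A$, $A'$ and $A''$ are bounded independently of $\eps$, and $A'=0$ outside $\Lambda$.

We have $\partial_y^2f=\eps Ag''<0$ and
\[
\partial_u^2f-\frac{(\partial_{uy}f)^2}{\partial_y^2f}=a''+\eps\Big(A''g+\frac{(A')^2}{A}\,\frac{(g')^2}{|g''|}\Big).
\]
Since $(g')^2/|g''|\le2yg'\le2g$, the bracket is bounded independently of $\eps$. It vanishes for $u\notin\Lambda$, and $a''<0$ everywhere. So the Hessian is negative definite for small $\eps$. As $f(0,\cdot)=a$, strict concavity extends to $y=0$. The other parts of Assumption \ref{a1} and the Inada conditions follow from the form of $f$, and $\fL f>0$ by \eqref{Lf}.

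By construction, $U$ is the utility of $C$ under $f$. From \eqref{dm} and \eqref{Lf},
\[
\frac{dm}{m}=\gamma\,dt-\frac{\beta}{2Y}\,d\mu .
\]
Together with \eqref{gamma}, this gives \eqref{verif}.
\end{proof}

The condition $\partial_y^2f<0$ is implicit in the rate formula of \cite{LRY}. It does not follow from Assumptions \ref{a1} and \ref{a2}, and consumption need not occur in rates without it. The same example shows that Theorem \ref{C2} cannot be strengthened to absolute continuity.

\begin{proposition}\label{smooth}
Let $r\ge0$, $\beta,y_0>0$ and $\eps\in(0,1)$. There are a horizon $T$, a $\cC^\infty$ aggregator satisfying Assumption \ref{a2}, and an optimal plan without any gulp whose singular part has mass at least $(1-\eps)C_T$.
\end{proposition}

\begin{proof}
Let $E\subset[y_0,y_0+1]$ be compact and nowhere dense, with right Lebesgue density one at $y_0$. Let $\omega\ge0$ be smooth on $(0,\infty)$, vanish exactly on $E$, and equal $y^{-3/2}$ near $0$ and near $\infty$. Define $g$ by $g(0)=0$ and $g'(y)=\int_y^\infty\omega(z)dz$. Let $a$ be smooth, with $a''<0$ and with bounded derivative $a'>-r$. Then $f=g(y)+a(u)$ satisfies both assumptions, since $\fL f=(r+a')g'+\beta y\omega>0$.

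By Peano's theorem, the system
\[
p'=-(r+a'(U))\,p,\qquad U'=-g(Y)-a(U),\qquad Y=(g')^{-1}(p)
\]
has a solution on some interval $[0,t_1]$ with $p_0=g'(y_0)$ and $U_0=0$. The function $Y$ is continuous and strictly increasing. It is the level of satisfaction of the plan with $C_0=0$ and $dC=Y\,dt+dY/\beta$. Stop consumption at $t_1$, and continue $Y$ and $U$ by $Y'=-\beta Y$ and $U'=-f(Y,U)$. Then $m$ is constant on $[0,t_1]$ and, by \eqref{dm}, strictly increasing afterwards. So there is a finite $T>t_1$ with $\lambda\int_{t_1}^Te^{-\lambda(s-t_1)}m_s\,ds=m_{t_1}$. Replace $a$ by $a(\cdot+U_T)$ and $U$ by $U-U_T$. Then \eqref{model} and \eqref{verif} hold, and the plan is optimal.

The set $g'(E)$ is Lebesgue null, and $p$ is a $\cC^1$ diffeomorphism on $[0,t_1]$. Hence $\{t\le t_1:Y_t\in E\}$ is null. Its $dC$-mass is $|E\cap[y_0,Y_{t_1}]|/\beta$. As $g''(y_0)=0$, we have $t_1=o(Y_{t_1}-y_0)$ for $t_1\downarrow0$. Both this mass and $C_T$ are therefore asymptotic to $(Y_{t_1}-y_0)/\beta$, and it suffices to take $t_1$ small.
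\end{proof}

\section{Balanced and unbalanced plans}

In this section, we prove Corollary \ref{cor}. By Theorem \ref{main} (iii), a plan is attainable if and only if it is proper and satisfies \eqref{bal2} for some finite atomless measure $\nu=dN$. Note that \eqref{bal2} remains true when $\mu$ is replaced by a smaller measure.
\medskip

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Let $c^*_\tau$ be the supremum of $\mu(I)/|I|$ over all intervals $I\subset[0,T]$ containing $\tau$. By the Hardy--Littlewood maximal theorem, $c\in L\log L$ implies $c^*\in L^1([0,T])$; see \cite{Stein}. Take $d\nu=2c^*d\tau$. Since $c^*\ge\mu(I)/|I|$ on $I$, inequality \eqref{bal2} holds.

(ii) Let $c$ be nonincreasing on $(x,x+h)$; the other case is symmetric. By \eqref{bal2},
\[
z\,\mu([x,x+z])\le\int_x^{x+z}(\tau-x)\,d\nu(\tau),\qquad 0<z<h .
\]
Dividing by $z^2$ and integrating over $z$, we obtain the lower bound
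\[
\nu([x,x+h])\ge\int_x^{x+h}\log\frac{h}{\tau-x}\,d\mu(\tau).
\]
Monotonicity gives $c_\tau\le C_T/(\tau-x)$. Hence $c\log^+c$ is integrable on $(x,x+h)$.

(iii) We use a classical doubling measure of small dimension, compare \cite{BA,Tukia}. Fix $\theta\in(0,1/3)$. Let $\pi$ be the probability measure on $[0,T]$ that divides the mass of every triadic interval among its three thirds in the proportions $\theta$, $1-2\theta$, $\theta$. Adjacent triadic intervals of the same generation have masses in ratio at most $(1-2\theta)/\theta$. So there is $K$ with $\pi(I)\le K\pi(I')$ whenever $I'$ is a half of an interval $I\subset[0,T]$. Using the half that is farther from $s$, we get
\[
\int_I|s-\tau|\,d\pi(\tau)\ge\frac{|I|\,\pi(I)}{2K}.
\]
Thus every measure $\mu\le\pi$ satisfies \eqref{bal2} with $\nu=2K\pi$.

By the law of large numbers, $\pi$ is carried by the points whose triadic digits have frequencies $\theta$, $1-2\theta$, $\theta$. By Eggleston's theorem \cite{Eggleston}, this set has Hausdorff dimension $-[2\theta\log\theta+(1-2\theta)\log(1-2\theta)]/\log3$, which tends to $0$ with $\theta$. Take for $dC$ the restriction of $\pi$ to a compact subset of this set that lies in $(0,T)$ and has positive mass.

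(iv) Write $I_h=[x-h,x+h]$. We use the Lebesgue--Besicovitch differentiation theorem, see \cite[Chapter 2]{Mattila}. It shows that for $\mu$-a.e.\ $x\in(0,T)$ we have $\mu(I_h)>0$ for all $h>0$, and there is a finite $\ell=\ell(x)\ge0$ with
\begin{equation}\label{diff}
e(h):=|\nu-\ell\mu|(I_h)=o(\mu(I_h))\qquad\text{as }h\downarrow0 .
\end{equation}

\textbf{Case 1: sets of dimension zero.} Fix such an $x$ and let $\Gamma(h)=\int_0^h\nu(I_z)\,dz$. Apply \eqref{bal2} with $s=x$ to the two halves of $I_h$ and add. This gives
\[
h\,\mu(I_h)\le\int_{I_h}|\tau-x|\,d\nu(\tau)=h\,\nu(I_h)-\Gamma(h).
\]
For small $h$ we have $\nu(I_h)\le(\ell+2)\mu(I_h)$. It follows that $h\Gamma'(h)\ge(1+\alpha)\Gamma(h)$ with $\alpha=1/(\ell+1)$. So $h^{-1-\alpha}\Gamma(h)$ is nondecreasing for small $h$, and
\[
\mu(I_h)\le\nu(I_h)\le\Gamma(2h)/h=O(h^\alpha).
\]
Hence $\mu$ is carried by the union of the closed sets
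\[
A_j=\{x:\mu([x-h,x+h])\le jh^{1/j}\text{ for all }h>0\},\qquad j\in\mathbb N .
\]
If a Borel set $E$ is covered by intervals of lengths $h_i$, then $\mu(E\cap A_j)\le j\sum_ih_i^{1/j}$. For $E$ of dimension zero this sum can be made arbitrarily small, so $\mu(E)=0$.

\textbf{Case 2: porous sets.} Suppose that $E$ is porous and $\mu(E)>0$. Replace $\mu$ by its restriction to $E$, and choose $x\in E\cap(0,T)$ at which \eqref{diff} holds for this restriction. There are $\theta>0$ and arbitrarily small $h$ for which $I_h$ contains an interval $(a,b)$ of length $\theta h$ and mass zero. For $s\in[b,x+h]$, inequality \eqref{bal2} on $[a,s]$ gives
\[
\theta h\,\mu([b,s])\le\int_a^s(s-\tau)\,d\nu(\tau)\le\ell\int_b^s\mu([b,\tau])\,d\tau+2h\,e(h).
\]
By Gronwall's inequality, $\mu([b,x+h])\le2\theta^{-1}\exp(2\ell/\theta)\,e(h)$. The same bound holds for $\mu([x-h,a])$. Therefore $\mu(I_h)\le4\theta^{-1}\exp(2\ell/\theta)\,e(h)$ for arbitrarily small $h$, which contradicts \eqref{diff}.
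\end{proof}

\begin{remark}
Let $k>1$, and consider the rate $c_t=t^{-1}(\log(1/t))^{-k}$ on a short interval $(0,T_0)$, with no consumption afterwards. This plan is always optimal for some patient agent. It is optimal for some impatient agent if and only if $k>2$.
\end{remark}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}
\setcounter{equation}{0}

Here we extend data given along a curve to an aggregator. We start from the following result, which we state for concave functions.

\begin{theorem}[\cite{AM}, Theorem 1.10 and Corollary 1.3]\label{AMthm}
Let $E\subset\R^n$ be compact, let $F:E\to\R$, and let $G:E\to\R^n$ be continuous. Put $B(z,x)=F(x)+G(x)\cdot(z-x)-F(z)$.
\begin{description}
\item[(i)] Suppose that $B\ge0$ on $E\times E$ and that $B(z,x)=0$ implies $G(z)=G(x)$. Then there is a concave function $g_0\in\cC^1(\R^n)$ with $g_0=F$ and $\nabla g_0=G$ on $E$.
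\item[(ii)] If $G$ is Lipschitz and $B(z,x)\ge c_1|G(z)-G(x)|^2$ on $E\times E$ for some $c_1>0$, then $g_0$ can be chosen with a Lipschitz gradient.
\end{description}
\end{theorem}

In addition we need strict concavity, control of the gradient and the right growth. Strict concavity takes some care. We cannot in general subtract a multiple of $y^2$, because the increments of $Y$ may be far larger than those of $U$.

\begin{lemma}\label{ext}
Let $J$ be an open interval. Let $X=(Y,U)$, $F$ and $G=(p,-\rho)$ be continuous on $[0,T]$, with $Y>0$, $p>0$, $\rho\in J$ and $U$ strictly decreasing. Suppose that, for some $c_0>0$,
\[
F_t+G_t\cdot(X_s-X_t)-F_s\ge c_0(U_s-U_t)^2\qquad\text{for all }s,t\in[0,T].
\]
Then there is an aggregator $f$ with $f(X_t)=F_t$ and $\nabla f(X_t)=G_t$ which satisfies the Inada conditions and has all discount rates in $J$. If $|G_s-G_t|\le K|U_s-U_t|$ for some $K$ and all $s,t$, one can take $f\in\cC^{1,1}$.
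\end{lemma}

\begin{proof}
Let $k(u)=\sqrt{1+u^2}$, so that $|k'|\le1$ and $0<k''\le1$. Choose a compact rectangle $Q\subset(0,\infty)\times(-J)$ whose interior contains all $G_t$. Put
\[
\tilde F_t=F_t+2\eps k(U_t),\qquad \tilde G_t=G_t+(0,2\eps k'(U_t)).
\]
Here $\eps\in(0,c_0/2)$ is so small that all $\tilde G_t$ lie in the interior of $Q$ and that $Q':=Q+[-3\eps,3\eps]^2$ lies in $(0,\infty)\times(-J)$. The new data satisfy the inequality of the lemma with $c_0/2$ in place of $c_0$. The curve $X$ is injective, so Theorem \ref{AMthm} gives a concave $g_0\in\cC^1(\R^2)$ with value $\tilde F_t$ and gradient $\tilde G_t$ at $X_t$. Under the last hypothesis of the lemma, $\nabla g_0$ can be taken Lipschitz.

\textbf{Step 1: confining the gradient.} Let $\sigma(v)=\min_{q\in Q}q\cdot v$ and
\[
g(x)=\sup_{z\in\R^2}\{g_0(z)+\sigma(x-z)\}.
\]
For each $t$ there is $d>0$ with $\sigma(v)\le\tilde G_t\cdot v-d|v|$, and so
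\[
g_0(z)+\sigma(x-z)\le\tilde F_t+\tilde G_t\cdot(x-X_t)-d|x-z| .
\]
Hence the supremum is attained, and the concave function $g$ lies between $g_0$ and its tangent plane at $X_t$. In particular, $g$ has the same value and gradient as $g_0$ at $X_t$.

If $z$ attains the supremum at $x$, then $g(x+v)-g(x)\ge g_0(z+v)-g_0(z)$ for all $v$. A concave function with this property is differentiable at $x$, so $g\in\cC^1$. If $\nabla g_0$ is $L$-Lipschitz, the same inequality gives $g(x+v)+g(x-v)-2g(x)\ge-L|v|^2$, so $\nabla g$ is $L$-Lipschitz. Finally, $g(x+v)\ge g(x)+\sigma(v)$ for all $v$, which shows that $\nabla g\in Q$ everywhere.

\textbf{Step 2: strict concavity.} We adapt the familiar device of summing convex functions that vanish on a given convex set, see for instance \cite{AM2}. Write $Y_t=\xi(U_t)$ with $\xi$ continuous and compactly supported on $\R$. Choose smooth functions $\ell_j^-\le\xi\le\ell_j^+$ which are constant outside a compact set and converge uniformly to $\xi$. Let $\chi\in\cC^2(\R)$ vanish on $(-\infty,0]$, with $\chi''>0$ on $(0,\infty)$ and with $\chi',\chi''\le1$. Set
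\[
h_j(y,u)=\chi(y-\ell_j^+(u))+\chi(\ell_j^-(u)-y).
\]
This function and its gradient vanish on the graph of $\xi$, and its first and second derivatives are bounded. Its Hessian is a positive semidefinite matrix plus a term in the $uu$-entry of size at most $|(\ell_j^+)''|+|(\ell_j^-)''|$. This bound has compact support in $u$, so $h_j+K_jk$ is convex for some $K_j>0$. Choose $\eps_j>0$ with
\[
\sum_j\eps_j\big(K_j+\|\nabla h_j\|_\infty+\|\nabla^2h_j\|_\infty\big)\le\eps,
\]
and let $h=\sum_j\eps_jh_j$. Then $h+\eps k$ is convex, and $\partial_y^2h>0$ off the graph of $\xi$. So $h+2\eps k$ is strictly convex on segments along which $u$ is constant. It is strictly convex on all other segments because $k$ is.

The function $f_0=g-h-2\eps k$ is therefore strictly concave on $\R^2$. It has value $F_t$ and gradient $G_t$ at $X_t$. Its gradient takes values in $Q'$ and is Lipschitz whenever $\nabla g$ is.

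\textbf{Step 3: behavior at zero and at infinity.} Let $\zeta:\R_+\to\R$ be continuous and concave, and smooth with $\zeta'>0$ on $(0,\infty)$. We take $\zeta(y)=y$ near the range of $Y$, and $\zeta'$ equal to a constant multiple of $y^{-1/2}$ near $0$ and near $\infty$. Put $f(y,u)=f_0(\zeta(y),u)$. Since $f_0$ is strictly concave and increasing in $y$, and $\zeta$ is concave and injective, $f$ is strictly concave. The data along the curve are unchanged. From $\nabla f_0\in Q'$ we obtain strict monotonicity in $y$, Assumption \ref{a1} (ii) with $\alpha=1/2$, the Inada conditions and $-\partial_uf\in J$. If $\nabla f_0$ is Lipschitz, then $f\in\cC^{1,1}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Afriat} S.N. Afriat, The construction of utility functions from expenditure data, International Economic Review 8 (1967), 67--77.

\bibitem{AM} D. Azagra and C. Mudarra, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, Proceedings of the London Mathematical Society 114 (2017), 133--158. Numbering as in arXiv:1507.03931.

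\bibitem{AM2} D. Azagra and C. Mudarra, Smooth convex extensions of convex functions, arXiv:1501.05226.

\bibitem{BR00} P. Bank and F. Riedel, Non-time additive utility optimization -- the case of certainty, Journal of Mathematical Economics 33 (2000), 271--290.

\bibitem{BA} A. Beurling and L. Ahlfors, The boundary correspondence under quasiconformal mappings, Acta Mathematica 96 (1956), 125--142.

\bibitem{BM} M. Boldrin and L. Montrucchio, On the indeterminacy of capital accumulation paths, Journal of Economic Theory 40 (1986), 26--39.

\bibitem{CHO} A.M.G. Cox, D. Hobson and J. Ob{\l}\'oj, Utility theory front to back -- inferring utility from agents' choices, arXiv:1101.3572.

\bibitem{DE} D. Duffie and L.G. Epstein, Stochastic differential utility, Econometrica 60 (1992), 353--394.

\bibitem{Eggleston} H.G. Eggleston, The fractional dimension of a set defined by decimal properties, Quarterly Journal of Mathematics 20 (1949), 31--36.

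\bibitem{E87} L.G. Epstein, The global stability of efficient intertemporal allocations, Econometrica 55 (1987), 329--355.

\bibitem{Geoffard} P.-Y. Geoffard, Discounting and optimizing: capital accumulation problems as variational minmax problems, Journal of Economic Theory 69 (1996), 53--70.

\bibitem{HHK} A. Hindy, C.-F. Huang and D. Kreps, On intertemporal preferences in continuous time: the case of certainty, Journal of Mathematical Economics 21 (1992), 401--440.

\bibitem{Kurz} M. Kurz, On the inverse optimal problem, in: Mathematical Systems Theory and Economics, Springer, 1969.

\bibitem{LR} H. Li and F. Riedel, Optimal consumption for recursive preferences with local substitution under risk, arXiv:2409.07799.

\bibitem{LRY} H. Li, F. Riedel and S. Yang, Optimal consumption for recursive preferences with local substitution -- the case of certainty, arXiv:2211.07801.

\bibitem{Mattila} P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, 1995.

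\bibitem{MS} T. Mitra and G. Sorger, Rationalizing policy functions by dynamic optimization, Econometrica 67 (1999), 375--392.

\bibitem{Sorger} G. Sorger, On the optimality of given feedback controls, Journal of Optimization Theory and Applications 65 (1990), 321--329.

\bibitem{Stein} E.M. Stein, Note on the class $L\log L$, Studia Mathematica 32 (1969), 305--310.

\bibitem{Tukia} P. Tukia, Hausdorff dimension and quasisymmetric mappings, Mathematica Scandinavica 65 (1989), 152--160.

\end{thebibliography}
\end{document}
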